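# Low-Order Entropies Do Not Approximate Conditional Mutual Information in Naive Bayes Models with Three Classes or a Rare Class

Claude

*Autonomous unpublished manuscript*

**Abstract:** Information-based selection criteria replace Conditional Mutual Information (CMI) given $n$ selected predictors by a function of entropies that involve at most $k$ of them. We study how large $k$ must be when the predictors are conditionally independent given the response and otherwise arbitrary. For any fixed distribution of a response with at least three classes, the worst-case error of the best criterion, linear or not, tends to zero if and only if $k/n\to1$. With four classes, two candidates can have identical entropies up to order $k$ although the CMI of one stays above a constant and that of the other decays exponentially in $n/k$. For a binary response, the threshold $k/n\to1$ holds for linear criteria. For arbitrary criteria and a binary response, order $n^\gamma$ with $\gamma<1$ leaves a constant relative error, provided that one class has a fixed probability that is sufficiently small in terms of $\gamma$.

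**Keywords:** conditional mutual information; variable selection; Möbius expansion; CIFE; JMI; generative tree model; naive Bayes; Lévy process; quasi-analyticity

## 1. Introduction

Greedy variable selection scores a candidate $Z$ by its Conditional Mutual Information (CMI) with the response $Y$ given the $n$ predictors already chosen. This quantity is hard to estimate, so it is usually replaced by a criterion built from low-dimensional entropies. Examples are Conditional Infomax Feature Extraction (CIFE), Joint Mutual Information (JMI), and their higher-order versions (see References [1–4]). Łazęcka and Mielniczuk [5] asked whether such criteria are actually close to CMI. They showed that CIFE and JMI are not, by computing both in a gaussian Generative Tree Model. Defects of other particular criteria are described in Reference [6]. These results leave open whether a better criterion, or one of higher order, would succeed.

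For unrestricted distributions, parity gives a negative answer. We therefore consider the simplest generative tree, the naive Bayes model, with a fixed number of classes. Here there are good reasons to expect a positive answer. There is no synergy, since information is submodular [7,8]. The bivariate laws determine the model. For symmetric binary channels, the marginal informations already confine the joint information to an explicit interval [9]. Finally, the Möbius expansion of CMI is an inclusion–exclusion formula, and Linial and Nisan [10] proved that the probability of a union of $n$ events is approximately determined by the terms of order at most $k$ once $k\gg\sqrt n$.

We show that the answer is nevertheless negative. The main results are the following.

- With at least three classes, every criterion of order $k\le(1-\eta)n$ has worst-case error bounded below independently of $n$. This is sharp, as the order-$k$ version of JMI succeeds when $k/n\to1$ (Theorem 2).
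- With four classes, criteria of order $o(n)$ cannot tell an essential candidate from an asymptotically redundant one (Theorem 3). With six classes and a suitable prior, they cannot tell whether the predictors carry almost all or almost none of the information about $Y$ (Theorem 4).
- With two classes, the threshold $k/n\to1$ holds for linear criteria (Theorem 5). For every $\gamma<1$, all criteria of order $n^\gamma$ have a constant worst-case relative error if one class has a sufficiently small fixed probability (Theorem 6).

We know of no earlier lower bound of this kind that covers all criteria under conditional independence with a fixed number of classes. As in Reference [5], all entropies are exact population values. The predictors in our examples are specially constructed and take infinitely many values.

The log-likelihood ratios in the examples are increments of Lévy processes, as in the theory of infinitely divisible experiments [11]. We construct two such processes whose contributions cancel exactly up to a given time and not afterwards. The guiding idea comes from the theorems of Mandelbrojt [12] and Markushevich [13], by which a sum of two quasi-analytic functions can be arbitrary. The work here consists in realizing this phenomenon with Shannon entropies.

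Section 2 defines the criteria and gives an integral formula for conditional entropy. Section 3 constructs the two Lévy processes. Section 4 contains the main results, and Section 5 discusses their scope.

## 2. Preliminaries

Logarithms are natural, and $\mathrm i$ is the imaginary unit. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. The Model and Criteria of Order $k$

The response $Y$ takes values $0,\dots,M-1$ with fixed positive probabilities $p=(p_0,\dots,p_{M-1})$. In a *naive Bayes model*, the selected predictors $X_j$, $j\in S=\{1,\dots,n\}$, and the candidates are conditionally independent given $Y$. We call predictors *i.i.d.* if they also have the same conditional laws. Entropies, discrete or differential, are assumed finite.

The *entropies of order $k$* of a candidate $Z$ are the numbers

$$H(X_T),\quad H(X_T,Y),\quad H(X_T,Z),\quad H(X_T,Z,Y),\qquad T\subseteq S,\ |T|\le k.$$

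A *criterion of order $k$* is any function $J$ of these numbers. It may depend on $n$, $k$, and $p$. It is *linear* if it is a linear combination of them. CIFE and JMI are linear criteria of order 1, and the first $k+1$ terms of the Möbius expansion form a linear criterion of order $k$. We define

$$\mathcal E_p(n,k)=\inf_J\ \sup\ \bigl|J-I(Z,Y|X_S)\bigr|,$$

where $J$ ranges over criteria of order $k$ and the supremum is over naive Bayes models with prior $p$.

Every predictor that we construct is tacitly recoded to be uniform on $[0,1]$. To do so, append independent continuous noise and apply a measure isomorphism. This changes no mutual information. After recoding,

$$H(X_T,Y)=H(Y)-\sum_{j\in T}I(X_j,Y),\qquad H(X_T)=H(X_T,Y)-H(Y|X_T), \tag{1}$$

and likewise with $Z$ included. Thus the entropies of order $k$ are fixed linear combinations of $H(Y|X_T)$ and $H(Y|Z,X_T)$, $|T|\le k$.

The following bound is a standard consequence of submodularity.

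**Lemma 1.** *In every naive Bayes model, $JMI_k=\binom nk^{-1}\sum_{|T|=k}I(Z,Y|X_T)$ satisfies*
$$0\le JMI_k-I(Z,Y|X_S)\le(1-k/n)H(Y).$$

**Proof.** The chain rule, conditional independence, and data processing give
$$0\le I(Z,Y|X_T)-I(Z,Y|X_S)=I(Z,X_{S\setminus T}|X_T)\le I(X_{S\setminus T},Y|X_T).$$
In particular, conditioning on more predictors decreases information about $Y$. Reveal $X_1,\dots,X_n$ in a uniformly random order. The mean information gains are nonincreasing and sum to at most $H(Y)$. Hence the last $n-k$ of them sum to at most $(1-k/n)H(Y)$. □

### 2.2. Conditional Entropy and the Hellinger Transform

Let $h(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. Let $\Gamma$ be the line $\operatorname{Re}u=1/2$, oriented upward, and put
$$W(u)=\frac{\pi}{u(1-u)\sin\pi u},\qquad W_x(u)=e^{xu}W(u).$$
We have $h(a,b)=a\log(1+b/a)+b\log(1+a/b)$. Apply to both terms the Mellin inversion formula
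$$\log(1+y)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\pi y^u}{u\sin\pi u}\,du.$$
For probability densities $f_0,f_1$ and $a,b>0$, Fubini's theorem yields

$$\int h(af_0,bf_1)=\frac1{2\pi\mathrm i}\int_\Gamma a^{1-u}b^u\Bigl(\int_{f_0f_1>0}f_0^{1-u}f_1^u\Bigr)W(u)\,du. \tag{2}$$

The inner integral is the Hellinger transform of the pair. It is multiplicative under products of measures.

Call $\psi$ *admissible* if $\psi(1)\le3/2$ and there is a Lévy process $L$ with $\mathbb Ee^{uL_s}=e^{s\psi(u)}$ for $0\le\operatorname{Re}u\le1$. For $\tau>0$, define two laws on $[-\infty,\infty]$. On $\mathbb R$, let
$$P_\psi(dy)=e^{-2\tau}\,\mathbb P(L_\tau\in dy),\qquad Q_\psi(dy)=e^yP_\psi(dy).$$
Place the remaining mass of $P_\psi$ at $-\infty$ and that of $Q_\psi$ at $+\infty$. Both laws give $\mathbb R$ mass at most $e^{-\tau/2}$, and their Hellinger transform is $e^{\tau(\psi(u)-2)}$.

For a binary response, i.i.d. predictors with conditional laws $P_\psi,Q_\psi$ will be called *$\psi$-predictors*. With $x=\log(p_1/p_0)$ and $s=\tau|T|$, formula (2) gives

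$$H(Y|X_T)=p_0e^{-2s}F_\psi(s),\qquad F_\psi(s)=\frac1{2\pi\mathrm i}\int_\Gamma e^{s\psi(u)}W_x(u)\,du. \tag{3}$$

## 3. Auxiliary Results: Two Interlaced Lévy Exponents

For a pure drift $\psi(u)=Bu$, formula (3) is a Fourier integral in $s$ in which frequency $\omega$ has amplitude about $e^{-\pi|\omega|/B}$. Such a function is analytic. To obtain functions that vanish on an interval, we need $B$ to grow with the frequency. Compensated small jumps produce this growth, but they damp the frequencies at which it occurs. We therefore use two exponents that take turns.

### 3.1. Construction

Let $N$ exceed a sufficiently large absolute constant, and put $q=1.02$ and $a_j=q^j/100$. We use two regimes of parameters:

- **Regime I:** $t_j=N^{j^2}$, $\beta=1$, and $\kappa(r)=\log^{-3}(r+3)$.
- **Regime II:** $t_j=N^j$, $\kappa(r)\equiv\kappa=\dfrac{\log q}{2\log N}$, and $\beta=1-\kappa$.

Fix an even $j_0\ge2$, with $j_0=2$ in Regime I. Let $A_1$ consist of the odd positive integers. Let $A_2$ consist of the odd positive $j<j_0$ and the even $j\ge j_0$. Write $\hat\rho(u)=\int e^{uy}\rho(y)\,dy$, and put
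$$\nu(y)=\min(1,e^{-y})\int_0^1r^{3/2}e^{-r|y|}dr\ \asymp\ \min(1,e^{-y})(1+|y|)^{-5/2}.$$
Then
$$\hat\nu(u)=\int_0^1\Bigl(\frac1{r+u}+\frac1{r+1-u}\Bigr)r^{3/2}dr.$$
For $l=1,2$, define

$$\psi_l(u)=u+\sum_{j\in A_l}\frac{a_ju^2}{u+t_j}+\frac{\hat\nu(u)-\hat\nu(0)}N. \tag{4}$$

We have $\sum_ja_j/t_j=O(1/N)$ and

$$\frac{u^2}{u+t}=\int_{-\infty}^0(e^{uy}-1-uy)\,t^2e^{ty}\,dy. \tag{5}$$

Thus $\psi_l$ is admissible, and its Lévy density is at least $\nu/N$. This lower bound will leave room for signed perturbations.

Let $\theta(z)=|\operatorname{Re}z|/|z|$, with $\theta(0)=0$. We need the regions
$$\Lambda=\{u:-|\operatorname{Im}u|\le\operatorname{Re}u\le1+|\operatorname{Im}u|\},$$
$$\Sigma_c=\{u:-c\min(1,|\operatorname{Im}u|)<\operatorname{Re}u<1+c\min(1,|\operatorname{Im}u|)\},\qquad\Sigma=\Sigma_{1/2},$$
$$\Omega=\{z:|z|\le30\}\cup\{z:\theta(z)\le1/8\}.$$
Formula (4) is analytic on $\Lambda\setminus\{0,1\}$. The *level* of $u$ is the least $m\ge1$ with $|u|<\sqrt{t_mt_{m+1}}$. Put $\delta_m=\sqrt{t_{m-1}/t_m}$. This sequence is nonincreasing, with $\delta_1=N^{-1/2}$.

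**Lemma 2.** *Let $u\in\Lambda\setminus\{0,1\}$ have level $m$, and put $z=\psi_l(u)$ and $B_m=1+\sum_{j\in A_l,\,j<m}a_j$. The following hold with absolute constants.*

*(a) $B_m\asymp q^m$ and $|z-B_mu|\le B_m|u|/16$.*

*(b) $|\psi_l'(u)|\le C(1+|u|)$. If $\operatorname{Re}u\le3/2$, then $\operatorname{Re}z\le2$.*

*(c) $\psi_l(\Sigma)\subset\Omega$. Moreover, there is a fixed partition $[0,\infty)=E_1\cup E_2$ such that $\theta(z)\le C\delta_m$ whenever $u\in\Sigma$, $m\ge j_0$, and $[|z|/4,4|z|]$ meets $E_l$.*

**Proof.** For $u\in\Lambda$ and $t>0$, we have $|u+t|\ge\max(|u|,t)/\sqrt2$, and the same holds with $1-u$ in place of $u$. Consequently, $|\hat\nu|\le2$, $|\hat\nu'|\le8$, and $|\hat\nu(u)-\hat\nu(0)|\le8|u|$. Termwise differentiation of (4) gives the bound on $\psi_l'$.

The ratio $u/(u+t_j)$ equals $1+O(t_j/|u|)$ for $j<m$ and $O(|u|/t_j)$ for $j>m$. Summing these geometrically decreasing errors gives

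$$\frac zu=B_m+\mathbf 1_{\{m\in A_l\}}\frac{a_mu}{u+t_m}+O(a_m\delta_m). \tag{6}$$

The set $A_l$ contains one of any two consecutive positive integers. Hence $B_m\ge\sum_{j\ge1}a_{m-2j}\ge24a_m$, where the terms with nonpositive index are covered by the summand 1. Also $B_m\le1+50a_m$. As $\sqrt2/24<1/16$, (6) proves (a).

If $\sigma=\operatorname{Re}u\ge0$, then (5) gives $\operatorname{Re}\,[u^2/(u+t)]\le\sigma^2/t$. If $\pi/2\le\arg u\le3\pi/4$, the argument of $u^2/(u+t)$ lies between $\arg u$ and $2\arg u$, so its real part is nonpositive. The lower half-plane is symmetric. Thus $\operatorname{Re}z\le3/2+O(1/N)$ when $\sigma\le3/2$, which proves (b).

On $\Sigma$, we have $|\operatorname{Re}u|\le3/2$. By (a), $|z|\le30$ if $|u|\le28$, and $\theta(z)\le1/8$ otherwise. Now put $\omega_m=q^m\sqrt{t_{m-1}t_m}$. Let $E_1$ be the union of the intervals $[\omega_m,\omega_{m+1})$ over even $m\ge2$, and let $E_2$ be its complement. For $m\ge j_0$, we have $\theta(u)\le C\delta_m$. By (6), it suffices to show that the middle term there is within $Ca_m\delta_m$ of $0$ or of $a_m$.

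This is trivial if $m\notin A_l$. If $m\in A_l$, then $E_l$ misses $[\omega_m,\omega_{m+1})$, so $|z|<4\omega_m$ or $|z|\ge\omega_{m+1}/4$. By (a), $|u|/t_m\le C\delta_m$ or $t_m/|u|\le C\delta_m$, as required. □

In Regime II, put $\alpha=1+2\kappa$. Then $\alpha\beta>1$, and Lemma 2(a) gives

$$|\psi_l(u)|\asymp|u|(1+|u|)^{\alpha-1},\qquad u\in\Lambda. \tag{7}$$

### 3.2. Splitting a Function between the Two Exponents

Call $f$ *symmetric* if $f(\bar z)=\overline{f(z)}$. Let $\mathcal D$ be the space of symmetric functions analytic near $\Omega$, and $\mathcal R$ the space of symmetric functions analytic in $\Sigma$, with the respective finite norms
$$\|D\|=\sup_{z\in\Omega}|D(z)|\,e^{(\kappa(|z|)-2\theta(z))|z|^\beta},\qquad\|R\|=\sup_{u\in\Sigma}|u|^{1/2}e^{5|u|}|R(u)|.$$
For $s\ge0$, put
$$g_D(s)=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}e^{sz}D(z)\,dz,\qquad\mathcal L_lR(s)=\frac1{2\pi\mathrm i}\int_\Gamma e^{s\psi_l(u)}R(u)\psi_l'(u)\,du.$$

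The next lemma is the key step of the paper.

**Lemma 3.** *For every $D\in\mathcal D$, there are $R_1,R_2\in\mathcal R$ with $\|R_l\|\le C\|D\|$ and*
$$g_D(s)=\mathcal L_1R_1(s)+\mathcal L_2R_2(s),\qquad s\ge0.$$
*The constant depends only on $N$ and $j_0$.*

**Proof.** Let $w(z)=(40^2-z^2)^{\beta/4}$ and
$$\chi_l(z)=\int_{\{y\in\mathbb R:\ |y|^{2/\beta}\in E_l\}}e^{-\pi(w(z)-y)^2}dy.$$
These functions are symmetric and analytic near $\Omega$, and $\chi_1+\chi_2=1$. We take $R_l=(D\chi_l)\circ\psi_l$.

Write a large $z\in\Omega$ as $\pm\mathrm i|z|e^{\mathrm i\vartheta}$, with $|\vartheta|=\arcsin\theta$ and $\theta=\theta(z)\le1/8$. Then $w=|z|^{\beta/2}e^{\mathrm i\beta\vartheta/2}+O(|z|^{-3/2})$. Therefore, $\pi(\operatorname{Im}w)^2\le\theta^2|z|^\beta+O(1)$, and $\operatorname{Re}w$ is within one percent of $|z|^{\beta/2}$. In particular, $|\chi_l(z)|\le Ce^{\theta^2|z|^\beta}$, so

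$$|D(z)\chi_l(z)|\le C\|D\|\,e^{-\kappa(|z|)|z|^\beta/2}\qquad\text{if }\theta(z)\le\kappa(|z|)/6. \tag{8}$$

Suppose next that $[|z|/4,4|z|]$ misses $E_l$. Since $\beta\ge0.9$, the domain of integration is then at distance at least $0.45|z|^{\beta/2}$ from $\operatorname{Re}w$. The gaussian tail contributes a factor $e^{-0.6|z|^\beta}$. As $2\theta+\theta^2-0.6<-1/3$, we obtain

$$|D(z)\chi_l(z)|\le C\|D\|\,e^{-|z|^\beta/3}. \tag{9}$$

Now let $z=\psi_l(u)$, where $u\in\Sigma$ has a large level $m$. In both regimes,
$$C\delta_m\le\kappa(|z|)/6\qquad\text{and}\qquad\kappa(|z|)|z|^\beta/|u|\to\infty,$$
where $C$ is the constant of Lemma 2(c). In Regime I, this follows from $\delta_m=N^{1/2-m}$, $\kappa(|z|)\ge cm^{-6}$, and $|z|\asymp q^m|u|$. In Regime II, it follows from $\delta_m=N^{-1/2}$, from (7), and from $\alpha\beta>1$. By Lemma 2(c), one of (8) and (9) applies to $z$. Hence $\|R_l\|\le C\|D\|$.

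Finally, move the contour in $\int_{\mathrm i\mathbb R}e^{sz}D\chi_l\,dz$ to $\psi_l(\Gamma)$ within the star-shaped set $\Omega$. To justify this, cut $\Gamma$ at $|u|=t_m$ with $m\notin A_l$, and join the images of the endpoints to the imaginary axis by arcs centered at 0. On these arcs, $\operatorname{Re}z\le2$, and (8) applies by (6). Their contributions vanish as $m\to\infty$. The new integral equals $2\pi\mathrm i\,\mathcal L_lR_l(s)$, and summing over $l$ proves the lemma. □

### 3.3. Realization by Predictors

Put $d(u)=\min(1,|u|,|1-u|)$. The following contour estimate is of the kind used in singularity analysis [14].

**Lemma 4.** *Let $f$ be symmetric and analytic in $\Sigma_{1/4}$, with $|f(u)|\le d(u)^{3/2}e^{-|u|}$. Then $f=\hat\rho$ on $0<\operatorname{Re}u<1$ for a real function $\rho$ with $|\rho|\le C\nu$ and $\hat\rho(0)=\hat\rho(1)=0$.*

**Proof.** Let $\rho(y)=(2\pi\mathrm i)^{-1}\int_\Gamma e^{-uy}f(u)\,du$, which is real by symmetry. For $y\ge0$, move $\Gamma$ to the right boundary of $\Sigma_{1/8}$. This gives
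$$|\rho(y)|\le Ce^{-y}\int_0^\infty t^{3/2}e^{-t-y\min(1,t)/8}dt\le Ce^{-y}(1+y)^{-5/2}.$$
For $y<0$, use the left boundary. Fourier inversion and analytic continuation give $\hat\rho=f$. The values at 0 and 1 follow by continuity. □

Although $F_\psi$ is nonlinear in $\psi$, a change of variable allows us to prescribe its perturbations exactly.

**Lemma 5.** *For every $x\in\mathbb R$, there is $\varepsilon_0=\varepsilon_0(x,N)>0$, independent of $j_0$, with the following property. If $R\in\mathcal R$ and $\|R\|\le\varepsilon_0$, then for $l=1,2$ there is an admissible $\tilde\psi_l$ with*
$$F_{\tilde\psi_l}(s)=F_{\psi_l}(s)+s\,\mathcal L_lR(s),\qquad s\ge0.$$

**Proof.** On $\Sigma$, we have

$$|W_x'(u)/W_x(u)|\le C/d(u),\qquad|1/W_x(u)|\le Cd(u)^2e^{7|u|/2}. \tag{10}$$

Hence there is $c\in(0,1/4)$ such that, for each $u\in\Sigma_{1/4}$, the disc $|v-u|\le cd(u)$ lies in $\Sigma$, and on this disc
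$$\Bigl|\frac{W_x(v)}{W_x(u)}-1\Bigr|\le\frac12,\qquad\Bigl|\frac{R(v)}{W_x(u)}\Bigr|\le C\|R\|\,d(u)^{3/2}e^{-3|u|/2}.$$
For small $\|R\|$, apply Rouché's theorem with the comparison function $W_x(u)(v-u)$. It shows that the equation

$$\int_u^vW_x(\zeta)\,d\zeta=R(v) \tag{11}$$

has exactly one root $v=\varphi(u)$ in the disc. The root is simple, so $\varphi$ is analytic, and $\varphi$ is symmetric by uniqueness. The two bounds above also give
$$|\varphi(u)-u|\le C\|R\|\,d(u)^{3/2}e^{-3|u|/2}.$$

Put $\tilde\psi_l=\psi_l\circ\varphi$. By Lemmas 2(b) and 4, $\tilde\psi_l-\psi_l=\hat\rho$, where $|\rho|\le C\|R\|\nu$ and $\hat\rho(0)=\hat\rho(1)=0$. For small $\|R\|$, we have $|\rho|\le\nu/N$. Adding $\rho$ to the Lévy density of $\psi_l$ then leaves it nonnegative, so $\tilde\psi_l$ is admissible.

Differentiating (11) gives $W_x(u)\,du=(W_x(v)-R'(v))\,dv$. Substitute this into (3), and move $\varphi(\Gamma)$ back to $\Gamma$ inside the strip $1/4\le\operatorname{Re}v\le3/4$. We obtain
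$$F_{\tilde\psi_l}(s)=F_{\psi_l}(s)-\frac1{2\pi\mathrm i}\int_\Gamma e^{s\psi_l(v)}R'(v)\,dv.$$
Integration by parts completes the proof. □

The last lemma is needed only for a binary response. It is the only place where a rare class is used.

**Lemma 6.** *In Regime II, there is $x_0=x_0(N)$ such that, for all $x\ge x_0$ and all $j_0$, some $R_0\in\mathcal R$ satisfies*
$$F_{\psi_2}(s)-F_{\psi_1}(s)=s\,\mathcal L_1R_0(s)\quad(s\ge0),\qquad\|R_0\|\le C(q/N)^{j_0}.$$
*The constant does not depend on $j_0$.*

**Proof.** Put $\Delta=\psi_2-\psi_1$ and $\zeta_\lambda=\psi_1+\lambda\Delta$ for $0\le\lambda\le1$. By (4), $|\Delta(u)|\le C(q/N)^{j_0}|u|^2$ on $\Lambda$. Thus $\Delta$ cancels the double pole of $W_x$ at 0.

Let $V$ consist of the rays $\arg u=\pm3\pi/4$, oriented upward. For $x\ge0$, Lemma 2(b) and the exponential decay of $W_x$ allow us to move $\Gamma$ to $V$. This gives

$$F_{\psi_2}(s)-F_{\psi_1}(s)=\frac s{2\pi\mathrm i}\int_0^1\!\!\int_Ve^{s\zeta_\lambda(u)}\Delta(u)W_x(u)\,du\,d\lambda. \tag{12}$$

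Let $\zeta=\zeta_\lambda(u)$ with $u\in V\setminus\{0\}$, and let $z=\psi_1(v)$ with $v\in\Sigma$. By Lemma 2(a),
$$|\arg\zeta|\ge3\pi/4-0.07,\qquad|\arg z|\le\pi/2+\arctan(1/2)+0.07.$$
These sectors are separated by a positive angle. Hence $|z-\zeta|\ge c\max(|z|,|\zeta|)\ge c|uv|^{1/2}$.

Put $K(z)=\exp(-C_0(3-z)^{1/\alpha})$. Since $\alpha>1$, this function decays in the half-plane $\operatorname{Re}z\le2$. By (7) and Lemma 2(b), we can choose $C_0$ and $C_1$, depending only on $N$, so that
$$|K(\psi_1(v))|\le e^{-5|v|},\qquad|1/K(\zeta_\lambda(u))|\le e^{C_1(1+|u|)}.$$
Closing the contour to the left, Cauchy's formula gives

$$e^{s\zeta}=\frac1{2\pi\mathrm i}\int_{\psi_1(\Gamma)}\frac{e^{sz}K(z)}{K(\zeta)(z-\zeta)}\,dz. \tag{13}$$

Define
$$R_0(v)=\frac{K(\psi_1(v))}{2\pi\mathrm i}\int_0^1\!\!\int_V\frac{\Delta(u)W_x(u)}{K(\zeta_\lambda(u))\,(\psi_1(v)-\zeta_\lambda(u))}\,du\,d\lambda.$$
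On $V$, we have $|W_x(u)|\le C|u|^{-2}e^{-x|u|/\sqrt2}$. For $x\ge x_0=\sqrt2(C_1+1)$, the integrand is therefore bounded by $C(q/N)^{j_0}|uv|^{-1/2}e^{-|u|}$. Thus $R_0$ is analytic and symmetric, and it has the stated norm. Inserting (13) into (12) and applying Fubini's theorem gives the identity. □

## 4. Main Results: Behavior of Criteria of Order $k$ in Naive Bayes Models

We use Regime I, except in Theorem 6. We first fix two test functions, following Ingham [15].

Let $b$ be the density of $\sum_{j\ge2}\lambda_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$, $\lambda_j\propto1/(j\log^2j)$, and $\sum_j\lambda_j=1$. Then
$$\Bigl|\int e^{-sz}b(s)\,ds\Bigr|\le e^{|\operatorname{Re}z|}\prod_j\min\Bigl(1,\frac2{\lambda_j|z|}\Bigr)\le C\exp\Bigl(|\operatorname{Re}z|-\frac{c|z|}{\log^2(|z|+3)}\Bigr).$$
The density $b$ is smooth and log-concave with support $[0,1]$, so it is positive on $(0,1)$. Put
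$$g_1(s)=b(s-1),\qquad g_2=b*\mathbf 1_{[-1,1]}.$$
Then $g_1=0$ on $[0,1]$ and $g_1>0$ on $(1,2)$, whereas $g_2=1$ on $[0,1]$. By the bound above, for $g\in\{g_1,g_2\}$ and $|a|\le2$, the Laplace transform of $e^{as}g(s)$ belongs to $\mathcal D$, with norm bounded uniformly in $a$.

### 4.1. The Threshold for Three or More Classes

**Theorem 1.** *Let $M\ge3$ and $g\in\{g_1,g_2\}$. For every sufficiently small $\varepsilon>0$ and every $\tau>0$, there is a naive Bayes model with prior $p$, i.i.d. predictors $X_1,X_2,\dots$, and candidates $Z,Z'$ such that, for all finite $T$,*

$$I(Z,Y|X_T)-I(Z',Y|X_T)=\varepsilon\,g(\tau|T|). \tag{14}$$

*The admissible range of $\varepsilon$ and the conditional laws of the candidates do not depend on $\tau$.*

**Proof.** Let each predictor have two coordinates, with conditional laws
$$P_{\psi_1}\otimes P_{\psi_2},\qquad Q_{\psi_1}\otimes P_{\psi_2},\qquad P_{\psi_1}\otimes Q_{\psi_2}$$
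in classes $0,1,2$. Any further class receives the law of class 0. For $l=1,2$, the Hellinger transform of classes 0 and $l$ is $e^{\tau(\psi_l-2)}$.

Let $r_1,r_2\ge0$ satisfy $\sum_l\int(1+e^y)r_l(y)\,dy\le\frac12\min_jp_j$. Define a candidate $Z_r$ by
$$\mathbb P(Y=0,\ Z_r\in\{l\}\times dy)=r_l(y)\,dy,\qquad\mathbb P(Y=l,\ Z_r\in\{l\}\times dy)=e^yr_l(y)\,dy.$$
With the remaining probability, $Z_r$ announces the value of $Y$. By (2), with $s=\tau|T|$,

$$H(Y|Z_r,X_T)=e^{-2s}\sum_{l=1}^2\frac1{2\pi\mathrm i}\int_\Gamma e^{s\psi_l(u)}\hat r_l(u)W(u)\,du. \tag{15}$$

By Lemma 3, $e^{2s}g(s)=\mathcal L_1R_1(s)+\mathcal L_2R_2(s)$. By (10), Lemma 2(b), and Lemma 4, we have $R_l\psi_l'/W=\hat\rho_l$ for real functions $\rho_l$ with $|\rho_l|\le C\nu$. These functions are integrable against $1+e^y$.

Build $Z'$ from the positive parts $r_l=\varepsilon\rho_l^+$ and $Z$ from the negative parts $r_l=\varepsilon\rho_l^-$. Then (15) gives
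$$H(Y|Z',X_T)-H(Y|Z,X_T)=\varepsilon g(s),$$
which is (14). □

**Theorem 2.** *Let $M\ge3$. For every $\eta\in(0,1)$, there is $c=c(p,\eta)>0$ such that $\mathcal E_p(n,k)\ge c$ for all $n\ge1$ and $k\le(1-\eta)n$. Moreover, $\mathcal E_p(n,k)\le(1-k/n)H(Y)$. Consequently, for any sequence $k_n\le n$,*
$$\mathcal E_p(n,k_n)\to0\quad\Longleftrightarrow\quad k_n/n\to1.$$

**Proof.** We may assume that $\eta\le1/3$. Apply Theorem 1 with $g=g_1$ and $\tau=1/((1-\eta)n)$. The right side of (14) vanishes for $|T|\le k$. By (1), the two candidates have the same entropies of order $k$, so every criterion of that order gives them the same score. Their CMIs given $X_S$ differ by $\varepsilon g_1(1/(1-\eta))>0$. One of the two errors is therefore at least half of this number. The upper bound is Lemma 1. □

**Remark 1.** The lower bound also holds for a balanced binary response in a tree with one unobserved three-valued vertex. Rename the response of Theorem 1 as $U$, give it the prior $(1/2,1/4,1/4)$, and put $Y=\mathbf 1_{\{U\ne0\}}$. No value of either candidate is compatible with both $U=1$ and $U=2$. Hence $H(Y|Z,X_T)=H(U|Z,X_T)$, and likewise for $Z'$. Both (14) and the equality of the entropies of order $k$ carry over to $Y$.

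### 4.2. The Size of the Discrepancy

The constant in Theorem 2 is small. With a few more classes, the discrepancy becomes as large as possible when $n/k$ grows. We first show this for the ratio of CMIs.

**Theorem 3.** *Let $M\ge4$. There is $c=c(p)>0$ such that, for every $k\ge1$, some naive Bayes model with i.i.d. predictors has two candidates with the same entropies of order $k$ and, for all $n\ge k$,*
$$I(Z,Y|X_S)\ge c,\qquad I(Z',Y|X_S)\le3e^{-n/(2k)}.$$
*In particular, no criterion of order $o(n)$ approximates CMI within any constant factor.*

**Proof.** Put $U=Y$ if $Y\in\{1,2\}$, and $U=0$ otherwise. Apply Theorem 1 to the response $U$ with $g=g_2$ and $\tau=1/k$. This gives predictors and candidates $Z',Z''$ that depend on $Y$ only through $U$ and satisfy
$$I(Z',U|X_T)-I(Z'',U|X_T)=\varepsilon,\qquad|T|\le k.$$

Let $G$ be the event that $Z''$ announces $U=0$. By construction, $\mathbb P(G)\ge\mathbb P(U=0)/2$. Let $Z$ equal $Z''$, except that on $G$ it also announces $Y$ with probability $\xi$. For every $T$,
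$$I(Z,Y|X_T)=I(Z'',U|X_T)+\xi\,\mathbb P(G)\,H(Y|U=0).$$
For small $\varepsilon$, choose $\xi\le1$ so that the last term equals $\varepsilon$. Then $Z$ and $Z'$ have the same entropies of order $k$, and $I(Z,Y|X_S)\ge\varepsilon$.

The value of $U$ is determined once each of the two coordinates has been infinite in some predictor. This fails with probability at most $2e^{-n/(2k)}$. Hence
$$I(Z',Y|X_S)\le H(U|X_S)\le2e^{-n/(2k)}\log3,$$
which proves the second inequality. □

**Remark 2.** Suppose that each candidate is observed with a small probability and erased otherwise. All its informations about $Y$ are then multiplied by that probability. For a given $n$, we can thus make forward selection by CMI choose $X_1,\dots,X_n$ first. The candidates still have the same entropies of order $k$, and the ratio of their CMIs is unchanged.

The next result concerns the joint information, which greedy selection aims to maximize.

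**Theorem 4.** *For every $\xi>0$, there are a prior on six classes with $H(Y)\ge\log2$ and a constant $C$ with the following property. For every $k\ge1$, there are two naive Bayes models with i.i.d. predictors and the same $H(X_T)$ and $H(X_T,Y)$ for $|T|\le k$, such that, for all $n\ge Ck$,*
$$I^{(1)}(X_S,Y)\le\xi,\qquad I^{(2)}(X_S,Y)\ge H(Y)-\xi.$$

**Proof.** Let $Y=(U,B)$, where $B$ is a fair bit and $U$ is independent of $B$ and takes values $1,2,3$ with probabilities $\varepsilon,\varepsilon,1-2\varepsilon$. Put $\tau=1/k$ and $x=0$. For $0<\lambda\le1$, let
$$g(s)=\frac{2(1-2\varepsilon)\log2}{\varepsilon}\,g_2(s)\int_0^\lambda e^{(2-a)s}\,da.$$
Its Laplace transform has norm at most $C\lambda/\varepsilon$ in $\mathcal D$. For small $\lambda=\lambda(\varepsilon)$, Lemmas 3 and 5 give admissible $\tilde\psi_1,\tilde\psi_2$ with
$$\sum_{l=1}^2\bigl(F_{\tilde\psi_l}(s)-F_{\psi_l}(s)\bigr)=s\,g(s).$$

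In both models, each predictor shows $U$ together with a signal about $B$.

- In the first model, the signal is a $\psi_l$-predictor if $U=l\in\{1,2\}$. It is blank if $U=3$.
- In the second model, the signal is a $\tilde\psi_l$-predictor if $U=l\in\{1,2\}$. If $U=3$, it shows $B$ with probability $1-e^{-\lambda\tau}$ and is blank otherwise.

By (3), with $s=|T|/k$,
$$H^{(2)}(Y|X_T)-H^{(1)}(Y|X_T)=(1-2\varepsilon)(1-e^{-\lambda s})(g_2(s)-1)\log2.$$
This vanishes for $|T|\le k$, so the entropies agree by (1). On the other hand,
$$I^{(1)}(X_S,Y)\le H(U)+2\varepsilon\log2,\qquad H^{(2)}(Y|X_S)\le(2\varepsilon+e^{-\lambda n/k})\log2.$$
It remains to take $\varepsilon$ small and then $C$ large. □

### 4.3. Binary Response

We begin with linear criteria. They include every truncation of the Möbius expansion and every reweighting of its terms by coefficients that depend only on $n$, $k$, and $p$.

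**Theorem 5.** *Let $M=2$, with any prior. All conclusions of Theorem 2 hold if the infimum defining $\mathcal E_p(n,k)$ is restricted to linear criteria.*

**Proof.** The criterion $JMI_k$ is linear, which gives the upper bound. For the lower bound, take $\eta$, $\tau$, and $g=g_1$ as in the proof of Theorem 2, and $\rho_1,\rho_2$ as in the proof of Theorem 1.

For $l=1,2$, consider the binary model with $\psi_l$-predictors. Build candidates $Z_l',Z_l$ from $\varepsilon\rho_l^+,\varepsilon\rho_l^-$ alone, with class 1 in the role of class $l$. Each model contributes one term of (15), so
$$\sum_{l=1}^2\bigl[I(Z_l,Y|X_T)-I(Z_l',Y|X_T)\bigr]=\varepsilon g_1(\tau|T|).$$
By (1), every linear criterion of order $k$ satisfies $\sum_l[J(Z_l)-J(Z_l')]=0$. One of its four errors is therefore at least $\varepsilon g_1(1/(1-\eta))/4$. □

For arbitrary criteria, we compare two different models. The candidate is now one more i.i.d. predictor, so its CMI is at most $1/n$, and the relevant error is the relative one.

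**Theorem 6.** *For every $\gamma\in(0,1)$, there is $p^*>0$ with the following property. Let $M=2$, and fix $p_0\in(0,p^*]$. There is $c>0$ such that, for all sufficiently large $n$, two naive Bayes models with i.i.d. $X_1,\dots,X_n,Z$ have the same entropies of order $\lfloor n^\gamma\rfloor$ and satisfy*
$$I^{(1)}(X_S,Y)+c\le I^{(2)}(X_S,Y),$$
$$I^{(1)}(Z,Y|X_S)+\frac cn\le I^{(2)}(Z,Y|X_S)\le\frac1n.$$

**Proof.** Use Regime II with $N$ so large that $\beta>\gamma$. Choose $p^*$ so that $x=\log(p_1/p_0)\ge x_0(N)$. Then choose $j_0$ so that $R_0$ in Lemma 6 has norm at most $\varepsilon_0(x,N)/2$.

Let $D\in\mathcal D$ have sufficiently small norm, and take $R_1,R_2$ from Lemma 3. Apply Lemma 5 to $\psi_1$ with $R_0+R_1$, and to $\psi_2$ with $-R_2$. Then $F_{\tilde\psi_1}-F_{\tilde\psi_2}=s\,g_D(s)$. The models with $\tilde\psi_1$- and $\tilde\psi_2$-predictors therefore satisfy

$$H^{(1)}(Y|X_T)-H^{(2)}(Y|X_T)=p_0\,se^{-2s}g_D(s),\qquad s=\tau|T|, \tag{16}$$

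where $T$ may also include the index of $Z=X_{n+1}$. It remains to choose $D$.

Let $D_*(z)=\exp(-(40+z)^\beta)$. For large $z\in\Omega$,
$$\operatorname{Re}(40+z)^\beta\ge|z|^\beta\cos\bigl(\beta\pi/2+\arcsin\theta(z)\bigr)-C\ge(\kappa-2\theta(z))|z|^\beta-C,$$
so $D_*\in\mathcal D$. The function $g_*=g_{D_*}$ equals $e^{-40s}$ times the one-sided $\beta$-stable density. It is smooth and positive for $s>0$. Moving the line of integration to $\operatorname{Re}z=y>0$ gives $g_*(s)\le Ce^{sy-cy^\beta}$. Optimizing over $y$ yields

$$g_*(s)\le C\exp\bigl(-cs^{-\beta/(1-\beta)}\bigr). \tag{17}$$

Put $G(s)=se^{-2s}g_*(s)$. Since $G(0)=0<G(1)$, there is $s_0\in(0,1)$ with $G'(s_0)>0$. Let $\tau=s_0/n$ and $m=\lfloor n^\gamma\rfloor+1$. Let $\Pi_n$ be the polynomial of degree less than $m$ that interpolates $e^{s^2}g_*(s)$ at $\tau,2\tau,\dots,m\tau$. Then
$$g^{(n)}(s)=g_*(s)-\Pi_n(s)e^{-s^2}$$
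vanishes at these points. Denote its Laplace transform by $D_n$.

By Lagrange's formula, the absolute values of the coefficients of $\Pi_n$ sum to at most $3m(2/\tau)^m\max_{0\le s\le m\tau}g_*(s)$. The Laplace transform of $s^je^{-s^2}$ is, up to sign, the $j$th derivative of $\sqrt\pi e^{z^2/4}$. By Cauchy's estimate on unit discs, its norm in $\mathcal D$ is at most $Cj!$. Together with (17), this gives
$$\|D_n-D_*\|\le\exp\bigl(Cn^\gamma\log n-cn^{(1-\gamma)\beta/(1-\beta)}\bigr)\to0,$$
because $\beta>\gamma$. In particular, $G_n(s)=se^{-2s}g^{(n)}(s)$ converges to $G$ in $C^1[0,2]$.

Apply (16) with $D=\varepsilon D_n$ for a small fixed $\varepsilon$. By (1), the entropies of order $m-1$ agree. Moreover,
$$I^{(2)}(X_S,Y)-I^{(1)}(X_S,Y)=\varepsilon p_0G_n(s_0)\to\varepsilon p_0G(s_0)>0,$$
and
$$n\bigl[I^{(2)}(Z,Y|X_S)-I^{(1)}(Z,Y|X_S)\bigr]=n\varepsilon p_0\bigl[G_n(s_0+\tau)-G_n(s_0)\bigr]\to\varepsilon p_0s_0G'(s_0)>0.$$
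Finally, the successive information gains of i.i.d. predictors are nonincreasing and sum to at most $\log2$. Hence $I^{(2)}(Z,Y|X_S)\le1/n$. □

## 5. Conclusions

In naive Bayes models with at least three classes, entropies of order $k$ approximate CMI uniformly exactly when $k/n\to1$. The discrepancy found in Reference [5] for CIFE and JMI therefore cannot be removed, over this class of models, by other weights, by nonlinear formulas, or by raising the order to any fixed fraction of $n$ below one.

The bivariate laws of $(X_j,Y)$ and $(Z,Y)$ determine a naive Bayes model. The loss thus occurs when low-dimensional laws are summarized by their entropies. Methods that use the laws themselves, such as the variational approach of Reference [16], are not subject to our lower bounds.

The bounds are worst-case statements, and we have not optimized their constants. They do not exclude good approximations for restricted families of predictors. For a binary response and nonlinear criteria, our result requires a rare class and reaches order $n^\gamma$ only. We do not know whether it extends to balanced classes or to orders proportional to $n$.
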